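\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Ent}{\operatorname{Ent}}
\newcommand{\av}[1]{\langle #1\rangle}

\begin{document}

\begin{center}
{\bf MAXIMAL MAGNETIZATION OF MULTI-SPIN CODES\\
AND THE DILUTE DERRIDA MODEL}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\vspace{5mm}
\centerline{\bf Abstract}
\noindent
For every Ising Hamiltonian with independent Gaussian couplings on the Nishimori line, we prove that the entropy per spin is at most one minus the magnetization. For couplings $\pm1$ the same holds up to a factor depending on the noise. It follows that, if a Gaussian channel falls short of the message by $\delta$ nats per bit, every binary linear code has mean square error at least $\delta$ and bit error rate at least $\delta/4$. Nonlinear codes reach the order $\delta/\ln(1/\delta)$. As $\delta\to0$, dilute Derrida models with finite $P$ attain the bound on the mean square error up to a factor $1+o(1)$. We also show that in Gaussian noise linear codes stay away from Shannon's bit error bound at every rate above capacity.

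\section{Introduction}

Derrida's model \cite{BD} is the limit $P\to\infty$ of the $P$-spin glass. Sourlas \cite{NS} observed that it is also an error-correcting code, whose ferromagnetic phase begins at Shannon's threshold. Allakhverdyan and Saakian \cite{AS} studied the version with $\alpha N$ couplings and asked how close to 1 the magnetization can be brought. They found that, near the critical connectivity, its finite size correction decays with the best exponent that information theory allows. They left aside the corrections due to finite $P$.

Those corrections survive as $N\to\infty$, and they allow the model to work slightly below the critical connectivity. We compare them with what any other multi-spin Hamiltonian can do.

The coding scheme is the following. The message $\xi\in\{\pm1\}^N$ is uniformly distributed. A {\em code} is a list of nonempty subsets $A_1,\dots,A_n$ of $\{1,\dots,N\}$, with repetitions allowed. With $\sigma_A=\prod_{i\in A}\sigma_i$, the transmitted symbols are $\xi_{A_j}$. Thus a code is an arbitrary binary linear encoder. The receiver obtains the couplings
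\begin{equation}
J_j=\xi_{A_j}\,y_j ,
\end{equation}
where the $y_j$ are independent of each other and of $\xi$. We consider two kinds of noise.
\begin{itemize}
\item {\em Gaussian noise}: $y_j=\lambda_j+\sqrt{\lambda_j}\,z_j$, where $z_j$ is standard normal and $\lambda_j\ge0$ is the signal-to-noise ratio.
\item {\em Binary noise}: $y_j=\beta\eta_j$, where $\eta_j=\pm1$ has mean $\theta=\tanh\beta\in(0,1)$. This is the noise of \cite{AS}.
\end{itemize}
In both cases the law of $\xi$ given $J$ is the Gibbs measure $\av{\cdot}$ with weights $\exp\sum_jJ_j\sigma_{A_j}$. This is the system at the Nishimori temperature \cite{PR,HN}. Its mean entropy $S$ is the conditional entropy of $\xi$ given $J$, in nats. We measure the quality of decoding by
\begin{equation}
\mu_i=1-\E\,\xi_i\av{\sigma_i}=\E(\xi_i-\av{\sigma_i})^2,
\qquad
D_i=\E\,\frac{1-|\av{\sigma_i}|}{2},
\end{equation}
and we write $\mu,D$ for the averages over $i$. So $1-\mu$ is the magnetization and $\mu$ is the least mean square error. The number $D$ is the least bit error rate of any decoder, including decoding by the ground state. Since $\av{\sigma_i}$ minimizes the square error, $\mu_i\le4D_i$.

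Suppose that all $y_j$ have the same law, with capacity $C=\ln2-\E\ln(1+e^{-2y})>0$, and that $n\le\alpha N$. Then
\begin{equation}\label{deficit}
S\ge N\delta,\qquad \delta=\ln2-\alpha C .
\end{equation}
The critical connectivity is $\alpha_c=\ln2/C$. Below it, Fano's inequality gives
\begin{equation}\label{shannon}
D\ge h^{-1}(\delta),\qquad h^{-1}(\delta)\sim\frac{\delta}{\ln(1/\delta)}\quad(\delta\to0),
\end{equation}
where $h$ is the binary entropy on $[0,1/2]$. Shannon \cite{Sh} showed that this bound is attained as $N\to\infty$. His encoder begins with a quantizer and is not linear.

What linear encoders lose is a question going back to Massey \cite{Ma}. For erasures the answer is elementary, because every message bit is either known or uniform; see Roozbehani and Polyanskiy \cite{RP}. For binary noise, Wu \cite{Wu} recently solved the problem of Ancheta and Massey, which gives the optimal error rate of the {\em transmitted} symbols $\xi_{A_j}$. A single wrong spin can spoil arbitrarily many of these, so that result does not control the message. For the message bits of an arbitrary linear code, under either of our two noises, we know of no earlier bound that improves on (\ref{shannon}) as $N\to\infty$. Particular ensembles with finite $P$ have been studied by the replica method \cite{VSK} and rigorously \cite{Mo,CKPZ}.

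Our main result is an inequality that holds for every Hamiltonian and every $N$.

\begin{theorem}\label{T1}
For Gaussian noise, every code and all $\lambda_1,\dots,\lambda_n\ge0$,
\begin{equation}\label{main}
S\le\sum_{i=1}^N\mu_i .
\end{equation}
The constant $1$ on the right cannot be decreased.
\end{theorem}

\begin{theorem}\label{T2}
For binary noise and every code,
\begin{equation}
S\le K\sum_{i=1}^N\mu_i,\qquad K=\frac{(1+\theta^2)\beta^2}{\ln\cosh\beta}.
\end{equation}
\end{theorem}

Here $K\to2$ as $\beta\to0$ and $K\sim2\beta$ as $\beta\to\infty$. Growth with $\beta$ is necessary: one spin with one coupling has $S/\mu\sim\beta/2$.

By the {\em dilute Derrida model} we mean the random code with $n=\lfloor\alpha N\rfloor$ couplings, each attached to a product of $P$ spins. The indices are drawn independently and uniformly, and repeated indices cancel. For this model $\mu$ and $D$ are also averaged over the code.

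\begin{theorem}\label{T3}
Fix the law of the noise. Let $\alpha<\alpha_c$ and $\delta=\ln2-\alpha C$.

(a) For Gaussian noise, every code with $n\le\alpha N$ has $\mu\ge\delta$ and $D\ge\delta/4$. There are random codes with $n\le\alpha N$ for which, as $\delta\to0$,
\[
\limsup_{N\to\infty}\mu\le(1+o(1))\,\delta,
\qquad
\limsup_{N\to\infty}D\le(1+o(1))\,\frac{\delta}{\pi}.
\]

(b) For binary noise, every code with $n\le\alpha N$ has $\mu\ge\delta/K$ and $D\ge\delta/(4K)$. There are random codes with $n\le\alpha N$ and $\limsup_{N}\mu\le(1+o(1))\,\delta/\ln2$ as $\delta\to0$.

Along a sequence $\delta_P\to0$, the codes in (a) and (b) are dilute Derrida models with odd $P$ of order $\ln(1/\delta)$. For the other small values of $\delta$ they consist of two such models on disjoint sets of spins.
\end{theorem}

So in Gaussian noise the largest magnetization of any multi-spin Hamiltonian is $1-\delta+o(\delta)$, and Derrida's model reaches it. For both noises, linear codes miss (\ref{shannon}) by an unbounded factor as $\delta\to0$. In Gaussian noise some loss remains at every subcritical connectivity.

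\begin{theorem}\label{T4}
For Gaussian noise with a fixed $\lambda>0$ and $0<\alpha<\alpha_c$, there is $c>0$ such that every code with $n\le\alpha N$ has $D\ge h^{-1}(\delta)+c$.
\end{theorem}

To prove Theorem \ref{T1} we make the couplings stronger and compare two rates of decrease. Convexity shows that the entropy cannot fall too fast. Isoperimetry shows that the errors must fall fast. The convexity step is a form of the interpolation bounds of spin glass theory, as in \cite{Mo}. Isoperimetric inequalities were applied to block errors by Tillich and Z\'emor \cite{TZ}, and sharp threshold inequalities to bit errors by Kudekar et al.\ \cite{KK}. Comparing one code at two noise levels, as we do for Theorem \ref{T4}, is also the starting point of \cite{KOP}. The first moment estimates in Section 5 are of the usual kind for sparse generator matrices; compare \cite{MW}.

\section{Derivation of the basic relations}

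Put $m_i=\xi_i\av{\sigma_i}$ and $\mu_A=1-\E\av{\sigma_A}^2$. Covariances $\Cov(\sigma_A,\sigma_B)$ are taken in the Gibbs measure.

The gauge transformation $\sigma_i\to\xi_i\sigma_i$ replaces $J$ by $y$. Hence $m_i$ and $\Cov(\sigma_A,\sigma_B)^2$ are functions of the noise alone, and
\begin{equation}\label{Z}
S=\E\ln Z,\qquad Z=\sum_\sigma\exp\sum_jy_j(\sigma_{A_j}-1).
\end{equation}
This is where the linearity of the encoder is used.

Fix a spin and drop its index. Given $J$, the bit $\xi_i$ has mean $\av{\sigma_i}$. So for nonnegative functions $F$ and $g$ we have Nishimori's identity
\begin{equation}\label{nish}
\E\,F(J)\,g(m)=\E\,F(J)\Big[\frac{1+m}{2}\,g(m)+\frac{1-m}{2}\,g(-m)\Big].
\end{equation}
With $u=(1-m)/2$ and $X=\E(1-m^2)^2$, it gives
\begin{equation}\label{moments}
\E u=\frac{\mu_i}{2},\qquad
\E u^2=\E u(1-u)=\frac{\mu_i}{4},\qquad
\E\,u^2(1+m)=\frac X4 .
\end{equation}

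For the rest of this section, and in the next, the noise is Gaussian. Couplings on the same set can be merged by adding their $\lambda$'s. A code is therefore a point $\lambda=(\lambda_A)$ of the closed positive orthant, indexed by all nonempty subsets. On this orthant we have the standard formulas \cite{GSV,MNC,PP}
\begin{equation}\label{der}
\frac{\partial S}{\partial\lambda_A}=-\frac{\mu_A}{2},
\qquad
\frac{\partial\mu_B}{\partial\lambda_A}=-\E\Cov(\sigma_A,\sigma_B)^2 ,
\end{equation}
with one-sided derivatives on the boundary.

Let $s(b)$ be the entropy of a single spin with a single coupling of strength $b$. Define
\begin{equation}
G(x)=\inf_{b\ge0}\Big[s(b)+\frac{bx}{2}\Big],
\qquad
\mathcal D=\sum_A\lambda_A\frac{\partial}{\partial\lambda_A}.
\end{equation}

\begin{lemma}\label{L1}
$S-\mathcal DS\le\sum_iG(\mu_i)$.
\end{lemma}

\begin{proof}
By (\ref{der}), the Hessian of $S$ is the mean of the entrywise square of a covariance matrix, divided by 2. It is positive semidefinite by Schur's product theorem. So $S$ is convex and lies above its tangent plane at $\lambda$.

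Evaluate this at the point with $\lambda_{\{i\}}=b_i$ and no other couplings. The spins are then independent, and we obtain
\[
\sum_is(b_i)\ge S-\mathcal DS-\frac12\sum_ib_i\mu_i .
\]
Now minimize over the $b_i$.
\end{proof}

\section{Gaussian couplings}

Let $\varphi$ be the standard normal density, $Q$ its upper tail, and $I(x)=\varphi(Q^{-1}(x))$. Bobkov's inequality \cite{Bo} states that, for a smooth function $f$ of a standard Gaussian vector with values in $[0,1]$,
\begin{equation}\label{bobkov}
I(\E f)\le\E\sqrt{I(f)^2+|\nabla f|^2}.
\end{equation}
We also need two estimates for functions of one variable, proved in Appendix A. For $0<x\le1$,
\begin{equation}\label{Ibound}
I(x)^2\le\frac4\pi\,[x(1-x)]^{3/2},
\end{equation}
\begin{equation}\label{Gbound}
G(x)\le\frac{8\,I(x/4)^2}{x}+\frac x2 .
\end{equation}

\begin{lemma}\label{L2}
For every spin, with $X_i=\E(1-m_i^2)^2$,
\[
-\mathcal D\mu_i\ge\frac{4\,I(\mu_i/4)^2}{X_i}-\frac{\mu_i}{2}.
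\]
\end{lemma}

\begin{proof}
Regard $m=m_i$ as a function of the Gaussian vector $z$. Then $|\nabla m|^2=\sum_A\lambda_A\Cov(\sigma_i,\sigma_A)^2$, which is also a function of $J$. By (\ref{der}), and by (\ref{nish}) with $g(m)=1/(1+m)$,
\begin{equation}\label{energy}
-\mathcal D\mu_i=\E|\nabla m|^2=\E\,\frac{|\nabla m|^2}{1+m}.
\end{equation}

Take $f=u^2$ and the weight $w=u^2(1+m)=2u^2(1-u)$. Then $|\nabla f|^2/w=|\nabla m|^2/(1+m)$. By (\ref{moments}), $\E f=\mu_i/4$ and $\E w=X_i/4$. Inequality (\ref{bobkov}) and the Cauchy--Schwarz inequality give
\[
I(\mu_i/4)^2\le\E w\cdot\E\,\frac{I(f)^2+|\nabla f|^2}{w}
=\frac{X_i}{4}\Big[\E\,\frac{I(f)^2}{w}-\mathcal D\mu_i\Big].
\]
By (\ref{Ibound}), and since $(1-u)(1+u)^3\le27/16$,
\[
\frac{I(f)^2}{w}\le\frac2\pi\,u\,\sqrt{(1-u)(1+u)^3}\le\frac{3\sqrt3}{2\pi}\,u\le u .
\]
Finally, $\E u=\mu_i/2$.
\end{proof}

Lemma \ref{L2} is strong when $X_i$ is small. When $X_i$ is large, the error of spin $i$ falls fast under a field acting on that spin. A maximum principle combines the two cases.

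\begin{proof}[Proof of Theorem \ref{T1}]
Fix $N$. Put $\Delta=S-\sum_i\mu_i$ and $|\lambda|=\sum_A\lambda_A$. The function $\Delta$ is continuous and bounded. So for $\varepsilon>0$ the function
\[
\Delta(\lambda)-\varepsilon\ln(1+|\lambda|)
\]
attains its maximum on the orthant, at some point $\lambda^\varepsilon$. We may increase any coordinate of this point, or multiply the point by a number greater than 1. Therefore, at $\lambda^\varepsilon$,
\begin{equation}\label{max}
\frac{\partial\Delta}{\partial\lambda_{\{i\}}}\le\varepsilon\quad\text{for all }i,
\qquad
\mathcal D\Delta\le\varepsilon .
\end{equation}

By (\ref{der}),
\[
\frac{\partial\Delta}{\partial\lambda_{\{i\}}}
=-\frac{\mu_i}{2}+\sum_k\E\Cov(\sigma_i,\sigma_k)^2\ge X_i-\frac{\mu_i}{2}.
\]
So $X_i\le\mu_i/2+\varepsilon$ at $\lambda^\varepsilon$. By (\ref{Ibound}), $8I(x/4)^2/x\le(4/\pi)\sqrt x$. Together with $x/2+\varepsilon\ge\sqrt{2x\varepsilon}$, this gives
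\[
\frac{8I(x/4)^2}{x}-\frac{4I(x/4)^2}{x/2+\varepsilon}
=\frac{8I(x/4)^2}{x}\cdot\frac{\varepsilon}{x/2+\varepsilon}\le\sqrt\varepsilon .
\]
Lemma \ref{L2} and (\ref{Gbound}) now yield, at $\lambda^\varepsilon$,
\[
-\mathcal D\mu_i\ge\frac{8I(\mu_i/4)^2}{\mu_i}-\frac{\mu_i}{2}-\sqrt\varepsilon
\ge G(\mu_i)-\mu_i-\sqrt\varepsilon .
\]
Sum over $i$ and add the inequality $\mathcal DS\ge S-\sum_iG(\mu_i)$ of Lemma \ref{L1}. The terms $G(\mu_i)$ cancel, and
\[
\mathcal D\Delta\ge\Delta-N\sqrt\varepsilon .
\]
With (\ref{max}) this gives $\Delta(\lambda^\varepsilon)\le\varepsilon+N\sqrt\varepsilon$. For an arbitrary $\lambda$ we conclude that
\[
\Delta(\lambda)\le\varepsilon+N\sqrt\varepsilon+\varepsilon\ln(1+|\lambda|).
\]
Letting $\varepsilon\to0$ proves (\ref{main}).

For one spin, $S/\mu\to1$ as $\lambda\to\infty$, by (\ref{flat}) in Appendix A. So the constant is optimal.
\end{proof}

\section{Couplings $\pm1$}

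In this section the noise is binary. We strengthen a coupling by receiving it a second time, with independent noise. For a function $F$ of the code, let
\[
\mathcal AF=\sum_{j=1}^n\big[F(\text{code with }A_j\text{ added once more})-F(\text{code})\big].
\]
The next two lemmas replace Lemmas \ref{L1} and \ref{L2}.

\begin{lemma}\label{L3}
With $a=\theta\beta/\ln\cosh\beta$,
\[
-\mathcal AS\le a\Big[\sum_ih(\mu_i/2)-S\Big].
\]
\end{lemma}

\begin{proof}
The function
\[
\psi(x)=\ln2-h\Big(\frac{1-\sqrt x}{2}\Big)=\sum_{r\ge1}\frac{x^r}{2r(2r-1)}
\]
is convex, and $\theta^2\psi'(\theta^2)=\theta\beta/2$. A new copy of the coupling on $A$ lowers $S$ by
\[
\E\big[\psi(\theta^2)-\psi(\theta^2\av{\sigma_A}^2)\big]\le\frac{\theta\beta}{2}\,\mu_A .
\]
Hence $-\mathcal AS\le\theta\beta\sum_j\mu_{A_j}/2$.

Now set $\xi=(1,\dots,1)$ and draw $\sigma$ from the Gibbs measure. Let $d(\sigma)$ be the number of $j$ with $\sigma_{A_j}=-1$. Then $\E\,d(\sigma)=\sum_j\mu_{A_j}/2$.

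Write $p(\eta)$ for the law of the noise and $\eta^\sigma_j=\eta_j\sigma_{A_j}$. The joint law of $(\eta,\sigma)$ is proportional to
\[
\frac{\exp\big(\beta\sum_j\eta_j+\beta\sum_j\eta^\sigma_j\big)}{\sum_{\sigma'}\exp\big(\beta\sum_j\eta_j^{\sigma'}\big)} .
\]
So $p(\eta\,|\,\sigma)$ is invariant under $\eta\to\eta^\sigma$. By this invariance and Jensen's inequality,
\begin{align*}
\sum_\eta p(\eta|\sigma)\ln\frac{p(\eta|\sigma)}{p(\eta)}
&=\sum_\eta p(\eta|\sigma)\ln\frac{p(\eta|\sigma)}{\sqrt{p(\eta)p(\eta^\sigma)}}\\
&\ge-\ln\sum_\eta\sqrt{p(\eta)p(\eta^\sigma)}=d(\sigma)\ln\cosh\beta .
\end{align*}
The mean of the left side is the mutual information between $\eta$ and $\sigma$. It equals the unconditional entropy of $\sigma$ minus $S$. Since $\Prob(\sigma_i=-1)=\mu_i/2$, it is at most $\sum_ih(\mu_i/2)-S$. The lemma follows.
\end{proof}

\begin{lemma}\label{L4}
For every spin,
\[
-\mathcal A\mu_i\ge\frac{\theta}{2\beta(1+\theta^2)}\;\mu_i\ln\frac1{\mu_i}.
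\]
\end{lemma}

\begin{proof}
Fix $j$ and condition on all the other couplings. Let $t_0,t_1,t_2$ be the Gibbs means of $\sigma_{A_j}$ with zero, one and two copies of coupling $j$. The corresponding means of $\sigma_i$ are $c_0+c_1t_k$, where $c_0,c_1$ depend only on the other couplings.

One more copy sends $t$ to $(t\pm\theta)/(1\pm\theta t)$, with probabilities $(1\pm\theta t)/2$. The two values differ by $2\theta(1-t^2)/(1-\theta^2t^2)$. Put $x=1-t_1^2$. Direct calculation gives
\[
\E[(t_2-t_1)^2\,|\,t_1]=\frac{\theta^2x^2}{1-\theta^2+\theta^2x},
\qquad
\bar x:=\E[x\,|\,t_0]=\frac{(1-\theta^2)(1-t_0^2)}{1-\theta^2t_0^2}.
\]
The first expression is convex in $x$, and $\bar x\le1-\theta^2$. So the second copy lowers $\mu_i$ by
\[
\E\,c_1^2(t_2-t_1)^2\ge\E\,\frac{c_1^2\theta^2\bar x^2}{(1-\theta^2)(1+\theta^2)} .
\]

Let $\Var_j$ denote the variance over $\eta_j$, with $\xi$ and the other noise variables fixed. The same two values now have probabilities $(1\pm\theta)/2$, in one order or the other. Hence $\Var_jm_i=c_1^2\theta^2\bar x^2/(1-\theta^2)$. With $u=(1-m_i)/2$ we obtain
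\begin{equation}\label{dirichlet}
-\mathcal A\mu_i\ge\frac{4}{1+\theta^2}\sum_j\E\Var_ju .
\end{equation}

The logarithmic Sobolev inequality on the biased cube \cite{DS} states that
\[
\Ent(u^2):=\E\,u^2\ln u^2-\E u^2\,\ln\E u^2\le\frac{2\beta}{\theta}\sum_j\E\Var_ju .
\]
By (\ref{nish}) and (\ref{moments}),
\[
-\E\,u^2\ln u^2=2\,\E\,u(1-u)h(u)\le\frac{\mu_i}{4}\ln4 ,
\]
where $h$ is extended symmetrically to $[0,1]$. As $\E u^2=\mu_i/4$, it follows that $\Ent(u^2)\ge(\mu_i/4)\ln(1/\mu_i)$. Insert this into (\ref{dirichlet}).
\end{proof}

\begin{proof}[Proof of Theorem \ref{T2}]
Put $\Delta=S-K\sum_i\mu_i$. The constant in Lemma \ref{L4}, multiplied by $K$, equals $a/2$. Also $h(x/2)\le(x/2)\ln(1/x)+x$, and $K\ge2$ because $\ln\cosh\beta\le\beta^2/2$. Lemmas \ref{L3} and \ref{L4} therefore give
\[
\mathcal A\Delta\ge a\Big(S-\sum_i\mu_i\Big)\ge a\Delta .
\]
A code without couplings has $\Delta<0$. Suppose that some code with $n\ge1$ couplings has $\Delta>0$. Then repeating a suitable coupling multiplies $\Delta$ by at least $1+a/n$. We can do this again and again. Since $\prod_n(1+a/n)$ diverges, this contradicts $\Delta\le N\ln2$.
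\end{proof}

\section{Ferromagnetic phase at finite $P$}

The lower bounds in Theorem \ref{T3} follow from Theorems \ref{T1} and \ref{T2}, from (\ref{deficit}), and from $\mu\le4D$. It remains to analyse the dilute Derrida model. We treat both noises together. Let $y$ be a single noise variable and put $B=\E e^{-y}<1$. Note that $\E e^{-2y}=1$.

Let $Y_d$ be the sum of a Poisson$(d)$ number of independent copies of $y$. Put
\begin{equation}
S_d=\E\ln(1+e^{-2Y_d}),\qquad d=\alpha P,\qquad x_0=e^{1-0.4(1-B)d}.
\end{equation}
Thus $S_d$ is the limiting entropy of one spin when all the others are known. Considering the event that the sum is empty, and using $\ln(1+t^2)\le t$, we get
\begin{equation}\label{Sd}
e^{-d}\ln2\le S_d\le e^{-(1-B)d}.
\end{equation}

\begin{lemma}\label{L5}
There is $P_0$, depending only on the noise, with the following property. Let $P\ge P_0$ be odd, let $\alpha_c/2\le\alpha\le\alpha_c$, and suppose that $\delta<S_d$. If $N\to\infty$ and $n/N\to\alpha$, then with probability tending to $1$ a Gibbs sample differs from $\xi$ in at most $x_0N$ spins.
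\end{lemma}

\begin{proof}
We use the partition function $Z$ of (\ref{Z}). By the chain rule, $S$ is at least the sum of the entropies of the spins, each conditioned on $J$ and on all the other spins. So $S\ge N(S_d-o(1))$. Resampling one coupling changes $\ln Z$ by at most $2|y_j|+2|y_j'|$, and the Efron--Stein inequality gives $\Var\ln Z=O(N)$. Hence, with probability tending to 1,
\begin{equation}\label{Zlow}
\ln Z\ge N(S_d-o(1)).
\end{equation}

Let $Z_x$ be the part of $Z$ coming from configurations with $xN$ negative spins. For such a configuration the events $\sigma_{A_j}=-1$ are independent, with probability
\[
p_x=\frac{1-r^P}{2},\qquad r=1-2x .
\]
We show that, with probability tending to 1,
\begin{equation}\label{Zup}
\sum_{x>x_0}Z_x\le e^{N(\delta+o(1))}.
\end{equation}
Together with (\ref{Zlow}) and $\delta<S_d$, this proves the lemma.

First let $x_0<x\le1/P$. Then $p_x\ge(1-e^{-2Px})/2\ge0.4Px$. The quantity $\sqrt{Z_x}$ is at most the sum of the square roots of its terms. So
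\[
\E\sqrt{Z_x}\le\binom{N}{xN}\big(1-(1-B)p_x\big)^n
\le\exp\Big\{Nx\Big[\ln\frac ex-0.4(1-B)d+o(1)\Big]\Big\}\le e^{o(N)} .
\]
By Markov's inequality, this range contributes $e^{o(N)}$.

Next let $x>1/P$. Average over the sets $A_j$ with the $y_j$ fixed. By the law of large numbers, which is uniform in $p\in[0,1]$, with probability tending to 1 we have for all $x$
\[
\E[Z_x\,|\,y]\le e^{N[h(x)-\alpha\Gamma(p_x)+o(1)]},
\qquad
\Gamma(p)=-\E\ln(1-p+pe^{-2y}).
\]
The function $\Gamma$ is convex and $\Gamma(0)=0$. By Jensen's inequality it is positive for $p>0$, so it is increasing. Moreover $\Gamma(1/2)=C$ and $\Gamma'(1/2)=2\,\E\tanh y\le2$.

Choose $r_0\in(0,1)$ with $h((1-r_0)/2)\le\alpha_c\Gamma(0.4)/2$. Then choose $P_0\ge3$ with $\alpha_cr_0^{P_0-2}\le1/2$. There are two cases.
\begin{itemize}
\item If $r>r_0$, then $p_x\ge0.4$ because $x>1/P$. So $h(x)-\alpha\Gamma(p_x)\le0$.
\item If $r\le r_0$, we use $h(x)\le\ln2-r^2/2$. As $P$ is odd, $\Gamma(p_x)\ge C-\max(r,0)^P$. So $h(x)-\alpha\Gamma(p_x)\le\delta$.
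\end{itemize}
Markov's inequality gives (\ref{Zup}).
\end{proof}

We increase $P_0$ so that $Px_0\le1$ for all $P$ and $\alpha$ considered. The next lemma shows that each spin is then decoded almost as well as if all the others were known.

\begin{lemma}\label{L6}
Under the assumptions of Lemma \ref{L5}, there is a randomized estimator $\hat Y_i$, computed from the code and $J$, with the following property. If $g>0$ is bounded and $\ln g$ is $\kappa$-Lipschitz, then
\[
\limsup_{N\to\infty}\E\,g(\xi_i\hat Y_i)\le\exp\big(dPx_0\,\E e^{\kappa|y|}\big)\,\E\,g(Y_d).
\]
\end{lemma}

\begin{proof}
The number of couplings containing the index $i$ converges to Poisson$(d)$. With probability tending to 1, each of them contains $i$ only once. Remove these couplings and the spin $i$. What remains is the same model on $N-1$ spins, and Lemma \ref{L5} applies to it. Let $\sigma'$ be a Gibbs sample of that model, and put
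\[
\hat Y_i=\sum_{j:\,i\in A_j}J_j\,\sigma'_{A_j\setminus\{i\}} .
\]

The other indices of the removed couplings are uniform and independent of $(\sigma',\xi)$. So, given $(\sigma',\xi)$, the variable $\xi_i\hat Y_i$ is a sum of terms $\pm y_j$ with independent signs. With probability tending to 1, the probability $\epsilon$ of a minus sign is at most $Px_0$. In the Poisson limit the sum is $Y_{d(1-\epsilon)}-Y'_{d\epsilon}$, with two independent terms.

Now $g(v-v')\le g(v)e^{\kappa|v'|}$, and
\[
\E\,e^{\kappa|Y'_{d\epsilon}|}\le\exp\big[d\epsilon\,(\E e^{\kappa|y|}-1)\big].
\]
Also $\E\,g(Y_{d(1-\epsilon)})\le e^{d\epsilon}\,\E\,g(Y_d)$, because an independent sum $Y_{d\epsilon}$ is empty with probability $e^{-d\epsilon}$. Multiplying these bounds proves the lemma.
\end{proof}

\begin{proof}[Proof of the upper bounds in Theorem \ref{T3}]
By (\ref{Sd}) and continuity, for every large odd $P$ there is $\alpha_P\in(\alpha_c/2,\alpha_c)$ such that
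\[
\delta_P:=\ln2-\alpha_PC=(1-1/P)\,S_{\alpha_PP}.
\]
Again by (\ref{Sd}), $\delta_P\to0$ and $P$ is of order $\ln(1/\delta_P)$. Lemma \ref{L6} applies at $\alpha_P$, and $dPx_0\to0$ as $P\to\infty$.

Take $g(v)=(1-\tanh v)^2$, for which $\kappa=4$. Estimating $\xi_i$ by $\tanh\hat Y_i$ gives
\[
\limsup_N\mu\le(1+o(1))\,\E(1-\tanh Y_d)^2 .
\]
For binary noise the last mean is at most $S_d/\ln2$, because $h(u)\ge4u(1-u)\ln2$. For Gaussian noise it is $(1+o(1))S_d$, by (\ref{poisson}) in Appendix A.

For the bit error in Gaussian noise, use the sign of $\hat Y_i$ and take $g(v)=\min(1,e^{-\kappa v})$ with $\kappa>1$. Then (\ref{poisson}) gives
\[
\limsup_ND\le(1+o(1))\,\frac{\kappa}{\kappa-1}\,\frac{S_d}{\pi}.
\]
Here $\kappa$ is arbitrarily large. This proves the upper bounds for $\delta=\delta_P$.

For any other small $\delta$, let $P$ be the largest odd number with $\delta_P\ge\delta$. Then $P\to\infty$ as $\delta\to0$. Divide the spins between the models with parameters $(P,\alpha_P)$ and $(P+2,\alpha_{P+2})$, so that the mean connectivity is $\alpha$. The quantities $\delta$, $\mu$ and $D$ are all averages over the two parts, so the bounds persist.
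\end{proof}

\section{Arbitrary subcritical connectivity}

Here we prove Theorem \ref{T4}. We use Borell's theorem \cite{Bor} in the following form. Let $z,\tilde z$ be standard Gaussian vectors with correlation $\rho\in[0,1]$ in each coordinate. Among all sets of a given Gaussian measure, a half-space minimizes the probability that exactly one of $z,\tilde z$ lies in the set. For a half-space of fixed measure in $(0,1)$, this probability is of order $\sqrt{1-\rho}$ as $\rho\to1$.

\begin{proof}[Proof of Theorem \ref{T4}]
Put $D_0=h^{-1}(\delta)\in(0,1/2)$. If the theorem fails, there is a sequence of codes with $D\to D_0$. Below, $i$ is a uniformly random spin and $\E$ includes the average over $i$.

Let $e=(1-|m_i|)/2$. Then $\E e=D$ and $\E h(e)\ge S/N\ge h(D_0)$. Since $h''\le-4$, it follows that
\[
e\to D_0\ \text{ in probability},\qquad \E h(e)\to\delta .
\]
So $|m_i|\to1-2D_0$ in probability. Also, for all but a vanishing fraction of the spins, the set $\{z:m_i<0\}$ has Gaussian measure $D_0+o(1)$.

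Fix $t>1$. Let $J^t$, $m_i^t$, $S^t$ refer to the same code with $\lambda$ replaced by $t\lambda$. We can realize $J$ as $J^t/t$ plus independent Gaussian noise. Doing this twice gives copies $m_i,\tilde m_i$ that are independent given $(J^t,\xi,i)$. Their noise vectors have correlation $1/t$. Since $m_i^t$ is a function of $(J^t,\xi,i)$, Borell's theorem gives
\[
\E(m_i^t-m_i)^2\ge\frac12\,\E(m_i-\tilde m_i)^2\ge2c_1\sqrt{t-1}-o(1)
\]
for $t$ close to 1. Here $c_1>0$ depends only on $D_0$.

By Pinsker's inequality, passing from $J$ to $J^t$ lowers the mean entropy of a single spin by at least half of the left side. By subadditivity of entropy,
\[
S^t/N\le\delta-c_1\sqrt{t-1}+o(1).
\]
On the other hand, $dC/d\lambda\le1/2$ by (\ref{der}). So (\ref{deficit}) gives
\[
S^t/N\ge\delta-\alpha\lambda(t-1)/2 .
\]
The two bounds are incompatible when $t$ is close enough to 1.
\end{proof}

\section{Summary}

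On the Nishimori line with Gaussian couplings, the entropy per spin of any Ising Hamiltonian is at most one minus its magnetization. Just below the critical connectivity, this fixes the largest possible magnetization as $1-\delta+o(\delta)$. The dilute Derrida model attains that value through its finite $P$ corrections. In this sense the model is extremal among multi-spin Hamiltonians. It is not extremal among all codes, since nonlinear encoders gain a factor of order $\ln(1/\delta)$. For couplings $\pm1$ the same conclusions hold up to constant factors depending on the noise.

Two constants remain undetermined. For Gaussian noise, the least bit error rate lies between $\delta/4$ and $(1+o(1))\delta/\pi$; we expect the second value to be the true one. For binary noise we have found the order of the least error, but not its coefficient. We have not treated the other question raised in \cite{AS}, the best finite size exponent at high connectivity.

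\appendix
\section*{Appendix A}
\setcounter{equation}{0}
\renewcommand{\theequation}{A.\arabic{equation}}

Here we collect the estimates for functions of one variable.

\medskip\noindent
{\em Proof of (\ref{Ibound}).}
Let $x=Q(z)$. The square $[-|z|,|z|]^2$ has Gaussian measure at most that of the centred disc of the same area. This is P\'olya's inequality $(1-2x)^2\le1-e^{-2z^2/\pi}$. Therefore
\[
2\pi I(x)^2=e^{-z^2}\le[4x(1-x)]^{\pi/2}\le[4x(1-x)]^{3/2}.
\]

\medskip\noindent
{\em One spin in a Gaussian field.}
A variable $y_b$ with mean $b$ and variance $b$ has density $e^v\nu_b(v)$, where
\[
\nu_b(v)=(2\pi b)^{-1/2}\,e^{-b/2-v^2/(2b)} .
\]
The function $\nu_b$ is even and decreases in $|v|$. For $g\ge0$ with $\int e^vg<\infty$, monotone convergence gives
\begin{equation}\label{flat}
\E\,g(y_b)=\nu_b(0)\Big[\int_{-\infty}^\infty e^vg(v)\,dv+o(1)\Big],\qquad b\to\infty .
\end{equation}
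The integral equals $\pi$ both for $g=\ln(1+e^{-2v})$ and for $g=(1-\tanh v)^2$. For $g=\min(1,e^{-\kappa v})$ it equals $\kappa/(\kappa-1)$.

For Gaussian noise, $Y_d$ has the law of $y_{\lambda k}$ with $k$ Poisson$(d)$. As $d\to\infty$, the terms with $k\le k_0$ contribute $O(d^{k_0}e^{-d})$ to $\E\,g(Y_d)$. This is negligible compared with the term $k=k_0+1$. So for each of these three functions,
\begin{equation}\label{poisson}
\frac{\E\,g(Y_d)}{S_d}\to\frac1\pi\int_{-\infty}^\infty e^vg(v)\,dv .
\end{equation}

Next, put $p(v)=1/(1+e^{2v})$. Combining $v$ and $-v$, we have
\[
s(b)=\int_0^\infty\nu_b(v)\,\frac{h(p(v))}{p(v)}\,e^{-v}\,dv,
\qquad
Q(\sqrt b)=\int_0^\infty\nu_b(v)\,e^{-v}\,dv .
\]
On $(0,\infty)$ the function $\nu_b$ decreases and $h(p)/p$ increases. The mean of $h(p)/p$ under $e^{-v}dv$ is $\pi$. Chebyshev's inequality for oppositely ordered functions gives
\begin{equation}\label{spi}
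s(b)\le\pi\,Q(\sqrt b).
\end{equation}

\medskip\noindent
{\em Proof of (\ref{Gbound}).}
Define $z$ by $Q(z)=x/4$. Then $z>1/2$, since $Q(1/2)>1/4$. Put $\zeta=\varphi(z)/Q(z)$, so that $8I(x/4)^2/x=x\zeta^2/2$. Taking $b=z^2$ and using (\ref{spi}), we get
\[
G(x)\le\frac x2\Big(z^2+\frac\pi2\Big).
\]
It is therefore enough to show that $\zeta^2-z^2\ge\pi/2-1$. Sampford's inequality \cite{Sa} states that $\zeta>(3z+\sqrt{z^2+8})/4$ for $z\ge0$. Hence
\[
\zeta^2-z^2>\frac12+\frac{3z}{z+\sqrt{z^2+8}} .
\]
The right side increases with $z$ and exceeds $0.9$ at $z=1/2$. As $\pi/2-1<0.6$, this completes the proof.

\end{document}
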